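# Limits of variable screening by Bayesian unsupervised trees

Claude

*Autonomous unpublished manuscript*

## Abstract

When a density depends on only some of its coordinates, Bayesian dyadic trees can estimate it at a rate determined by those coordinates. We ask whether the posterior also leaves the other coordinates unsplit. We work in fixed dimension with the optional Pólya tree and the Dirichlet prior studied by Liu and Ma (2024), and show that the answer can be negative however their fixed hyper-parameters are chosen. Consider an anisotropic Haar–Besov ball of sufficiently large radius for the square root of the density, with at least two effective directions and at least one irrelevant direction. Write its squared estimation rate as $n^{\kappa-1}$. For every $\varepsilon>0$, the ball contains a fixed bounded density at which the correct set of coordinates has posterior probability at most $\exp(-n^{\kappa-\varepsilon})$, with probability tending to one. The exponent $\kappa$ is sharp. The failure persists under any regularly growing additional penalty of $o(\log^2n)$ per leaf. Conversely, a penalty of $C\log^3n$ per leaf, with trees truncated by side length, removes all irrelevant splits with high probability, uniformly over all densities. On the Besov balls, this modified prior recovers the relevant coordinates and retains the estimation rate up to a logarithmic factor.

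**Keywords:** Multivariate Density Estimation, Tree-based Methods, Variable Selection, Posterior Inconsistency, Lower Bounds

## 1. Introduction

A tree provides both an estimate and a list of the variables used to build it. Much of the appeal of tree-based methods comes from reading this list as a description of the data. The theory of these methods, however, mostly concerns the estimate.

In regression, Ročková and van der Pas (2020), Jeong and Ročková (2023) and Xu et al. (2026) obtain rates that adapt to the number of relevant variables. In density estimation, Liu and Ma (2024), building on Liu et al. (2023), obtain such rates for the optional Pólya tree (OPT, Wong and Ma 2010) and the Dirichlet prior (Lu et al., 2013). They interpret their result as a variable screening property. A rate alone does not determine which variables are split, since a tree can make many irrelevant splits at little cost in accuracy.

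The selection results closest to our question are for supervised problems, and they restrict the truth. Liu et al. (2021) prove selection consistency for Hölder regression functions by adding a prior on subsets of variables. Jiang and Tokdar (2021) treat Gaussian process regression under a Gaussian design and two-sided smoothness conditions. Zhu et al. (2020) exclude redundant features from regularized classification trees under distributional conditions. For varying-coefficient tree ensembles, Ghosh et al. (2025) show that the splitting probabilities of irrelevant variables become small.

The purpose of this paper is to determine whether the result of Liu and Ma can be strengthened to exact screening. Their priors charge order $\log n$ for a deep split, which suggests that large hyper-parameters should suffice. We show that no fixed choice does. An irrelevant split divides the observations into two random halves, and each half can then use its own subtree. When very different subtrees fit almost equally well, this freedom can be worth much more than $\log n$ per leaf. We also show that it is worth at most order $\log^3n$. This gives a guarantee against false inclusion with no assumption on the density. We are not aware of an earlier guarantee of this kind for Bayesian trees.

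We fix some notation. The sample $\mathcal Y_n=\{Y_1,\dots,Y_n\}$ is i.i.d. from a density $f_0$ on $\Omega=[0,1)^d$, with $d$ fixed. Lebesgue measure is $\mu$, and $\rho(f,g)=\|\sqrt f-\sqrt g\|_2$ is the Hellinger distance. We write $L=\log n$. The letters $c,C$ denote positive constants that do not depend on $n$.

Sections 2 and 3 describe the function classes and the priors. Section 4 states the results, and Section 5 outlines the proofs, which are given in full in the appendices.

## 2. Characterization of effective dimensions

Let $J(f)$ be the smallest set of coordinates such that $f$ is almost everywhere a function of those coordinates. We call the coordinates in $J(f_0)$ relevant and the others irrelevant. Under $f_0$, the irrelevant coordinates are independent uniform variables, independent of the relevant ones.

Let $\boldsymbol\sigma\in(0,\infty]^d$ have $s\ge1$ finite entries, which we take to be the first $s$. Set
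$$r=\Big(\sum_{l\le s}\sigma_l^{-1}\Big)^{-1},\qquad \kappa=\frac1{2r+1}.$$
The level-$j$ grid consists of dyadic boxes with side lengths $2^{-\lfloor j\sigma_{\min}/\sigma_l\rfloor}$. Its cells have volume $v_j\asymp2^{-j\sigma_{\min}/r}$. Let $P_j$ be the operator that averages over these cells. For $2\le p\le\infty$ and $1\le q\le\infty$, the anisotropic Besov ball $\widetilde B^{\boldsymbol\sigma}_{p,q}(R)$ consists of the functions $g$ of the first $s$ coordinates with
$$\|P_0g\|_p+\Big\|\big(v_j^{-r}\|P_{j+1}g-P_jg\|_p\big)_{j\ge0}\Big\|_{\ell^q}\le R. \tag{1}$$
This norm is equivalent to the Haar coefficient norm used by Liu and Ma. The ball with $(p,q)=(\infty,1)$ is contained in all the others. Their Theorem 1 gives the posterior concentration rate $n^{-r/(2r+1)}=n^{(\kappa-1)/2}$, up to logarithms, when $\sqrt{f_0}$ lies in such a ball.

## 3. Prior distributions on trees

A tree is obtained by repeatedly halving a box along one coordinate. We identify nodes with boxes and write $|T|$ for the number of leaves. On a given box there are at most $(4d)^t$ trees with $t$ splits. Let $\mathcal F_T$ be the set of densities constant on the leaves of $T$.

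### 3.1. Optional Pólya tree

A node of depth $j$ is split with probability $\tau_j=c_\tau2^{-\nu j}$, where $0<c_\tau\le1/2$ and $\nu>0$. The direction is uniform on $\{1,\dots,d\}$. The mass of the node is divided according to an independent $\mathrm{Beta}(\alpha,\alpha)$ variable, where $0<\alpha<1$.

### 3.2. The Dirichlet prior

Each tree with $t$ leaves has probability proportional to $\exp(-\lambda t\log t)$, where $\lambda>0$. Its leaf masses are $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, where $0<\alpha<1$.

### 3.3. Truncation and additional penalties

The *standard truncation*, used by Liu and Ma, stops the OPT at depth $\lfloor\log_2(n/L)\rfloor$ and restricts the Dirichlet prior to $|T|\le n/L$. The *side truncation* instead conditions either prior on all leaves having all side lengths at least $1/n$. A tree allowed by the truncation in use is *admissible*.

We may further multiply the probability of each tree by $e^{-\beta_n|T|}$, with $\beta_n\ge0$, and renormalize. We denote the resulting prior by $\pi$ and the posterior by $\Pi(\cdot\mid\mathcal Y_n)$. We write $\beta=\beta_n$ and
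$$b=b_n=\beta_n+\log n.$$
The priors of Liu and Ma have the standard truncation and $\beta=0$. Under all these priors, $J(f)$ is almost surely the set of coordinates split by the tree.

## 4. Variable screening properties

Our first result is the lower bound.

**Theorem 1** *Let $2\le s<d$. Consider either prior, with any fixed hyper-parameters and either truncation. Assume that $b_n$ is nondecreasing, $b_{2n}\le2b_n$ for large $n$, and $b_n=o(\log^2n)$. These conditions hold when $\beta_n=0$.*

*(a) There is a radius $R_0=R_0(\boldsymbol\sigma)$ such that, for every $\varepsilon>0$, some bounded density $f_0$ with $\sqrt{f_0}\in\widetilde B^{\boldsymbol\sigma}_{\infty,1}(R_0)$ and $J(f_0)=\{1,\dots,s\}$ satisfies*
$$\Pi\big(J(f)\subseteq\{1,\dots,s\}\mid\mathcal Y_n\big)\le\exp(-n^{\kappa-\varepsilon})$$
*with probability tending to one. The density may depend on the sequence of priors, but not on $n$.*

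*(b) For every density with $\sqrt{f_0}\in\widetilde B^{\boldsymbol\sigma}_{p,q}(R)$, the same posterior probability is at least $\exp(-n^\kappa\log^3n)$ with probability tending to one.*

Theorem 1 is compatible with the rate obtained by Liu and Ma. The posterior estimates $f_0$ as accurately as if the effective dimensions were known, up to logarithms, while giving overwhelming evidence for a dependence that does not exist.

The same conclusion can be stated for Bayes factors. Take as the null model the prior conditioned on $J(f)\subseteq J(f_0)$. This event has prior probability bounded away from zero. The Bayes factor of the unrestricted prior against this true null is therefore at least $c\exp(n^{\kappa-\varepsilon})$ with probability tending to one.

A somewhat larger penalty removes the problem for every density.

**Theorem 2** *Consider either prior with the side truncation. There are constants $C_0,n_0$, depending only on $d$ and the hyper-parameters, with the following property. If $n\ge n_0$ and $\beta\ge C_0\log^3n$, then for every density $f_0$, with probability at least $1-1/n$,*
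$$\Pi\big(J(f)\not\subseteq J(f_0)\mid\mathcal Y_n\big)\le1/n.$$
*If $|J(f_0)|\le1$, it suffices that $\beta\ge C_0\log n$.*

Here $f_0$ need not be smooth, bounded or positive, and it may change with $n$. The last assertion shows that Theorem 1 does not extend to $s=1$. The larger penalty costs only a logarithmic factor in estimation.

**Corollary 3** *Consider either prior with the side truncation and $\beta=C_0\log^3n$. For every fixed density with $\sqrt{f_0}\in\widetilde B^{\boldsymbol\sigma}_{p,q}(R)$,*
$$\Pi\big(J(f)=J(f_0),\ \rho(f,f_0)\le n^{-r/(2r+1)}\log^4n\ \big|\ \mathcal Y_n\big)\to1$$
*in probability. The prior does not depend on $\boldsymbol\sigma,p,q$ or $R$.*

## 5. Outline of the proof

Let $n_A$ be the number of observations in $A$. Define
$$\ell(T)=\sum_{A\text{ leaf of }T}n_A\log\frac{n_A}{n\mu(A)},\qquad w(T)=\pi(T)\int\prod_if(Y_i)\,\pi(df\mid T).$$
Thus $\ell(T)$ is the maximal log-likelihood over $\mathcal F_T$, and the posterior on trees is proportional to $w$. Refining a partition cannot decrease $\ell$. The following facts about the priors are proved in Appendix A.

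**Proposition 4** *Let $T^+$ be an admissible tree obtained from $T$ by splitting a leaf $A$. For large $n$ the following hold.*

*(a) The one-leaf tree has prior probability at least $c$, and $\pi(|T|>t)\le Ce^{-ct}$.*

*(b) For a constant $C_1\ge1$,*
$$\Big|\log\frac{w(T^+)}{w(T)}-\ell(T^+)+\ell(T)+\beta\Big|\le C_1L.$$

*(c) For each $a>0$ there is $c_1\in(0,1]$ such that, if $\mu(A)\le n^{-a}$ and $n_A\le L^4$, then*
$$\log\frac{w(T^+)}{w(T)}\le\ell(T^+)-\ell(T)-c_1b.$$

Call a tree *clean* if it splits only relevant coordinates. The example in Theorem 1 is built from $D\asymp L$ rectangles along a hyperbola. A clean tree can remove these rectangles one at a time from either end, and all orders have the same population likelihood. After an irrelevant split, the two halves of the sample can use opposite orders. With $N$ observations, a fluctuation of $z$ standard deviations then gains about $zD\sqrt N$, at a cost of order $Lb$. For $N$ a large multiple of $b^2/L$, the gain exceeds the cost with probability at least $n^{-\eta}$, for a small $\eta$. Meanwhile, refining an individual rectangle is unprofitable as long as $N/D=o(b)$, which is the condition $b=o(L^2)$. Appendix B places many such hyperbolas in one density.

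For Theorem 2, two nearly optimal clean trees must have similar fits, since otherwise their common refinement would be better than both. Appendix C applies this observation at every scale of a tree in a chaining argument.

That noise can choose between tied models is familiar from lower bounds for nonconvex classes (Lee et al., 1998). Comparisons of posterior weights by pruning and extending trees are used by Castillo and Ročková (2021) and Castillo and Randrianarisoa (2022).

## 6. Discussion

For side-truncated trees with two or more relevant coordinates, our results place the penalty needed for exact screening between the orders $\log^2n$ and $\log^3n$. We have not determined the exact order. Our example also vanishes on part of the cube, and we do not know what penalty is needed for smooth densities bounded away from zero.

Both theorems remain valid if the direction probabilities of the OPT are given a fixed Dirichlet hyperprior, in the spirit of Linero (2018). This changes the weight of an added split by a factor between $n^{-C}$ and $d$, so Proposition 4 still holds. Theorem 1 does not cover a hierarchical prior that first selects a subset and then grows an OPT with directions uniform on that subset. It would be interesting to study that prior, as well as non-dyadic trees and growing dimension.

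## Appendix A. Posterior weights of trees

### A.1. Proof of Proposition 4

Below its root, the OPT is dominated by a subcritical branching process with bounded offspring, so its size has an exponential tail. For the Dirichlet prior, the total weight at size $t$ is at most $(4d)^te^{-\lambda t\log t}$. In both cases the one-leaf tree has probability at least $c$. Truncation and penalization do not decrease this probability, and they increase tail probabilities by a factor of at most $1/c$. This proves (a).

Let the children of $A$ contain $n'$ and $n''$ observations, and set
$$W=\mathbb E\big[(2\omega)^{n'}(2-2\omega)^{n''}\big],\qquad\omega\sim\mathrm{Beta}(\alpha,\alpha).$$
The maximum of the integrand is $e^{\ell(T^+)-\ell(T)}$. The beta density is bounded below, and
$$\int_0^1\omega^{n'}(1-\omega)^{n''}d\omega=\Big[(n_A+1)\binom{n_A}{n'}\Big]^{-1}\ge\frac{\max_\omega\omega^{n'}(1-\omega)^{n''}}{n_A+1}.$$
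Hence $c/(n_A+1)\le We^{\ell(T)-\ell(T^+)}\le1$. For the OPT,
$$w(T^+)/w(T)\asymp e^{-\beta}\mu(A)^\nu W,\qquad\mu(A)\ge n^{-d}.$$

For the Dirichlet prior with $t=|T|\le n^d$, the marginal likelihood is
$$\frac{\Gamma(t\alpha)}{\Gamma(n+t\alpha)}\prod_{A'\text{ leaf}}\frac{\Gamma(n_{A'}+\alpha)}{\Gamma(\alpha)\mu(A')^{n_{A'}}}.$$
It follows that
$$w(T^+)/w(T)\asymp e^{-\beta}\,t^{-\lambda}\Big(\frac t{n+t}\Big)^\alpha(n_A+1)^\alpha\,W.$$
Since $t^{-\lambda}(t/(n+t))^\alpha\le n^{-\min(\lambda,\alpha)}$, these formulas give (b) and (c). ∎

### A.2. Concentration on small and accurate trees

Write $\rho_T=\inf_{f\in\mathcal F_T}\rho(f_0,f)$ and $p_0=\prod_if_0(Y_i)$. Fubini's theorem gives $\mathbb E[w(T)/p_0]\le\pi(T)$. The next lemma follows the standard arguments of Wong and Shen (1995) and Ghosal et al. (2000).

**Lemma 5** *Suppose $f_0\in L^{1+\zeta}(\Omega)$ for some $\zeta>0$, and admissible trees $T_n$ satisfy $|T_n|+n\rho_{T_n}^2\le B=B_n$. Put $t=BbL^2$. With probability tending to one,*
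$$w(T_n)\ge p_0e^{-BbL},\qquad\Pi\big(|T|>t\text{ or }n\rho_T^2>tL^2\mid\mathcal Y_n\big)\le e^{-B}.$$
*Moreover, $\Pi(n\rho^2(f,f_0)>tL^2\mid\mathcal Y_n)\to0$ in probability.*

**Proof** Mix a best approximation in $\mathcal F_{T_n}$ with the uniform density, giving the latter weight $1/n$. The result $\tilde f\ge1/n$ satisfies $\rho^2(f_0,\tilde f)\le6B/n$. Let $y_i=(\tilde f/f_0)^{1/2}(Y_i)$. By the moment assumption, all $y_i$ exceed $n^{-C}$ with probability tending to one. In that range,
$$-\log y\le(1-y)+CL(1-y)^2.$$
Also $\mathbb E(1-y_i)\le3B/n$ and $\mathbb E(1-y_i)^2\le6B/n$. Thus $\ell(T_n)\ge\log p_0-O_P(BL)$. Growing $T_n$ from the one-leaf tree and applying Proposition 4 proves the first bound.

By Markov's inequality, $\sum_{|T|>t}w(T)\le p_0e^{-ct}$ with probability tending to one. Next, $w(T)\le e^{\ell(T)}$, and $e^{\ell(T)}$ is the largest likelihood among the at most $(n+1)^{|T|}$ histograms whose leaf masses are multiples of $1/n$. Computing Hellinger affinities gives
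$$\mathbb E\sqrt{w(T)/p_0}\le(n+1)^{|T|}e^{-n\rho_T^2/2}.$$
Sum this over the trees with $|T|\le t$ and $n\rho_T^2>tL^2$. Their total weight is then at most $p_0e^{-tL^2/2}$ with probability tending to one. Dividing by $w(T_n)$ proves the second bound.

Finally, let $\epsilon^2=tL^2/n$. If $\rho(f_0,f_1)\ge\epsilon$, there is a test of $f_0$ against the Hellinger ball of radius $\epsilon/2$ around $f_1$ with both errors at most $e^{-cn\epsilon^2}$ (Ghosal et al., 2000, Section 7). The densities on trees with at most $t$ leaves that are $\epsilon$-far from $f_0$ are covered by $e^{CtL}$ such balls. The maximum of these tests accepts with probability tending to one. On the acceptance event, the prior integral of the likelihood ratio over these densities has expectation at most $e^{-ctL^2}$. The first two bounds complete the proof. ∎

### A.3. Proof of Theorem 1(b) and Corollary 3

Let $g=\sqrt{f_0}$ satisfy (1). Then $\|g-P_jg\|_2\le Cv_j^r$. Take $T_n$ to be a tree for the grid with $v_j\asymp n^{-\kappa}$. It is admissible and splits only the first $s$ coordinates. Normalizing $(P_jg)^2$ shows that $|T_n|+n\rho_{T_n}^2\le Cn^\kappa$. Since $P_{j+1}g-P_jg$ is constant on cells of volume $v_{j+1}$,
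$$\|P_{j+1}g-P_jg\|_{2+2\zeta}\le Cv_j^{r-\zeta/2}.$$
This is summable for $\zeta<2r$, so Lemma 5 applies with $B=Cn^\kappa$.

With probability tending to one, $\sum_Tw(T)\le np_0$. The posterior probability of $T_n$ is then at least $e^{-BbL}/n$, which proves Theorem 1(b).

For Corollary 3, the last assertion of Lemma 5 gives the rate. The densities that do not depend on a given coordinate form a Hellinger-closed set, so concentration implies $\Pi(J(f)\supseteq J(f_0)\mid\mathcal Y_n)\to1$. Theorem 2 gives the reverse inclusion. ∎

## Appendix B. Proof of Theorem 1(a)

We may assume $\varepsilon<\kappa$. Fix $\gamma\in(\kappa-\varepsilon,\kappa)$. Then fix $\delta>0$, sufficiently small in terms of $\gamma$ and $\boldsymbol\sigma$, with $\gamma-\delta>\kappa-\varepsilon$. Put
$$\eta=\frac14\Big(\gamma+\delta-\frac\gamma{1-\delta}\Big)\in(0,\delta/4).$$
Let $c_1$ be given by Proposition 4(c) with $a=\gamma/2$. A sample size $n$ is associated with the integer $k$ for which $2^k\le n<2^{k+1}$, and we set $D=\lfloor\delta k\rfloor$.

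### B.1. A hyperbola on which an irrelevant split is profitable

Let $I_i=[2^{-i},2^{1-i})$. Define $D$ *atoms* of equal volume by
$$I_i\times I_{D+1-i}\times[0,1)^{d-2},\qquad1\le i\le D.$$
Consider $N$ independent points, uniform on their union. For a tree $S$ on the cube, let
$$G(S)=\sum_{A\text{ leaf}}n_A\log\frac{n_A}{N\mu(A)}$$
be its gain in log-likelihood over the one-leaf tree.

Define $S^\circ$ as follows. First split coordinate $d$. In one half, make $D$ successive splits of coordinate 1 towards zero. In the other half, do the same with coordinate 2. Call the sample *favorable* if, for every clean tree $S$,
$$G(S^\circ)\ge G(S)-\tfrac12c_1b(|S|-1)+(3C_1+1)Lb. \tag{2}$$

**Lemma 6** *There is a constant $\Lambda$ such that, for large $n$ and $\Lambda b^2/(12L)\le N\le4\Lambda b^2/L$, the sample is favorable with probability at least $n^{-\eta}/4$.*

**Proof** Write $\bar n_A=\mathbb En_A$. Let $\Delta$ be the supremum of $|n_A-\bar n_A|$ over axis-parallel boxes that restrict only the first $s$ coordinates. For a class of VC dimension $V$, the expectation of such a supremum is at most $C\sqrt{VN}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Hence $\Delta\le C\sqrt N$ with probability at least $1/2$. We condition on the first $s$ coordinates and assume this bound. For any fixed $\Lambda$,
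$$\Delta\log L=o(b),\qquad N/D=o(b),\qquad N\le L^4.$$
Set $G_*=N\big(\frac{D+1}2\log2-\log D\big)$.

*Clean trees.* We show that every clean $S$ satisfies
$$G(S)\le G_*+\tfrac12c_1b|S|. \tag{3}$$
Splitting a node $v$ gains at most $n_v\log2$. We may therefore prune all splits at nodes with $n_v\le c_1b/4$, and prove (3) for the remaining tree. Each of its internal nodes has $\bar n_v\ge c_1b/8>N/D$, and so meets at least two atoms.

A dyadic interval meeting two of the $I_i$ must start at zero. Every internal node therefore has the form $[0,2^{-a})\times[0,2^{-a'})\times E$, and meets exactly the atoms $a+1,\dots,D-a'$. Splitting coordinate 1 or 2 separates one end atom from the others. Call such a split a *peeling*.

For a leaf $A$, let $e_A\ge1$ be the number of atoms it meets, $h_A$ the number of peelings above it, and $E_A$ its projection on the last $d-2$ coordinates. Then $\bar n_A=Ne_A\mu(E_A)/D$ and $\mu(A)=2^{-h_A}\mu(E_A)$. Consequently,
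$$G(S)=\sum_An_A\log\frac{n_A}{\bar n_A}+\sum_An_A\log e_A+\log2\sum_{v\text{ peeling}}n_v-N\log D. \tag{4}$$
A child has at least a $1/D$ fraction of its parent's expected count, so $\bar n_A\ge c$. Each term of the first sum is thus at most $\Delta(1+\log(N/\bar n_A))=o(b)$. Replacing counts by their expectations in the other two sums costs at most $|S|\Delta(1+\log D)=o(b)|S|$. After this replacement, those two sums together equal
$$\frac ND\int\sum_{A:\,z\in E_A}e_A(\log e_A+h_A\log2)\,dz.$$

For fixed $z$, the sum involves $h$ single-atom leaves with $h_A=1,\dots,h$, and one last leaf with $e=D-h$ atoms and $h_A=h$. Since $\log_2e\le(e+1)/2$ for every positive integer $e$, the integrand is at most
$$\Big(\frac{h(h+1)}2+eh+\frac{e(e+1)}2\Big)\log2=\frac{D(D+1)}2\log2.$$
Substitution in (4) proves (3).

*The tree $S^\circ$.* For a point $x$ in atom $i$, let $u_x=i-(D+1)/2$. Let $\xi_x=1$ if $x$ lies in the half where coordinate 1 is split, and $\xi_x=-1$ otherwise. These signs are independent and symmetric. The leaf containing $x$ has depth $1+(D+1)/2+\xi_xu_x$. At most $2D$ leaves are occupied, so their empirical entropy is at most $\log(2D)$. Therefore
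$$G(S^\circ)\ge G_*+\log2\sum_x\xi_xu_x. \tag{5}$$

By the bound on $\Delta$, at least $N/5$ points lie in atoms $i\le D/4$, where $|u_x|\ge D/4$. Divide them into $h=\lfloor\eta L/3\rfloor$ groups, each of size at least $N/(10h)$. This is possible when $\Lambda$ is large. By the Paley–Zygmund inequality, a weighted sum of independent signs is at least half its standard deviation with probability at least $3/32>e^{-3}$. The sum over the remaining points is nonnegative with probability at least $1/2$. Thus, with conditional probability at least $n^{-\eta}/2$,
$$\sum_x\xi_xu_x\ge\frac{hD}8\sqrt{\frac N{10h}}\ge c\delta\sqrt{\eta\Lambda}\,Lb,$$
where $c$ is absolute. For large enough $\Lambda$, (3) and (5) imply (2). ∎

### B.2. Construction of the density

All boxes in this construction have side $[0,1)$ in the last $d-s$ coordinates. The *frame* of a dyadic box is obtained by replacing each of its first $s$ sides by its dyadic parent. The *background* is $[0,1/4)^s\times[0,1)^{d-s}$.

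For every $k\ge k_0$, where $k_0$ is a large constant, we construct a *generation* with parameters
$$D=\lfloor\delta k\rfloor,\qquad H=2^D,\qquad M=\lfloor2^{\gamma k}/H\rfloor,\qquad N_k=\Lambda b_{2^k}^2/k.$$
Take the first grid whose cells have volume at most $2^{-\gamma k}$. Choose $M$ of its cells, called *sites*, disjoint from all earlier sites and from the frame of the background. This is possible because the grids are nested and generation $k$ occupies volume at most $1/H$.

In each site, let the *block* $Q_0$ be the product of the first quarters of its first $s$ sides. Inside $Q_0$ choose $H$ dyadic boxes, called *cores*, whose first $s$ sides are $H^{-3}$ times those of $Q_0$, such that:

1. their projections on each of the first $s$ axes are pairwise disjoint;
2. every dyadic sub-box of $Q_0$ of relative volume $1/H$ contains at most $k$ cores.

Independent uniform choices violate these conditions with probability at most $s/H+H(D+1)^s/k!<1$, so such cores exist. Give each core mass $N_k2^{-k}$, distributed uniformly on a rescaled copy of the atoms of Section B.1.

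For each $l\le s$, let $Q_l$ be the translate of $Q_0$ to the third quarter of the site in direction $l$. Divide $Q_l$ along direction $l$ into $2H$ equal slabs, and call every second slab a *strip*. Give each strip mass $H2^{-k}$, distributed uniformly. The strips will prevent the posterior from cutting many cores before isolating them.

Generation $k$ has total mass $O(2^{(\gamma+\delta-1)k})$. Put the remaining mass uniformly on the background. This defines $f_0$, and $J(f_0)=\{1,\dots,s\}$.

Let $g_k$ be the restriction of $\sqrt{f_0}$ to generation $k$. The sides of its atoms and strips are at least $2^{-4D-2}$ times those of a site. Hence $g_k$ is constant on a grid with cell volume at least $2^{-(\gamma+C\delta)k}$, and $\|g_k\|_\infty^2\le2^{(\gamma-1+C\delta)k}$, where $C$ depends only on $\boldsymbol\sigma$. Its norm (1) with $(p,q)=(\infty,1)$ is therefore at most
$$C\,2^{\{r\gamma-(1-\gamma)/2+C\delta\}k}.$$
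The exponent is negative because $\gamma<\kappa$ and $\delta$ is small. For large $k_0$ these norms sum to at most one. The norm of the background term is bounded in terms of $\boldsymbol\sigma$. Thus $f_0$ is bounded and $\sqrt{f_0}\in\widetilde B^{\boldsymbol\sigma}_{\infty,1}(R_0)$.

### B.3. Most cores are isolated before they are cut

Let $2^k\le n<2^{k+1}$ and $k'=\lceil k/(1-\delta)\rceil$. Form a tree $T_n$ by isolating the background, then the sites of generations up to $k'$ in order, and then their blocks, strips, cores and atoms. It has $O(k^22^{\gamma k'})$ leaves and depth at most $(\gamma+C\delta)k'\le(1-\delta)k$, so it is admissible. The omitted generations have mass $O(2^{\gamma k'}/n)$. Lemma 5 therefore applies with
$$B=n^{\gamma/(1-\delta)+\eta}=n^{\gamma+\delta-3\eta}.$$
Call $T$ *regular* if $|T|+2n\rho_T^2\le BL^7$. With probability tending to one, the other trees have posterior mass at most $e^{-B}$.

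From now on, cores are those of generation $k$. For a clean tree $T$ and a core $K$, let $v(K)$ be the smallest node containing $K$. Call $K$ *available* if $v(K)$ is a leaf or is contained in the frame of the block of $K$.

If $v(K)$ is internal, its split cuts $K$, so one of its first $s$ sides equals that of $K$. If $K$ is also available, condition 1 shows that $v(K)$ meets no other core and that $f_0=0$ on $v(K)\setminus K$.

**Lemma 7** *For a clean regular tree, at most $kBL^7/H=o(n^{\gamma-2\eta})$ cores are unavailable.*

**Proof** Call the background, the blocks and the strips of all generations *pieces*. They cover the set where $f_0>0$, and their frames are disjoint. Suppose a leaf $A$ is contained in no piece. Dyadic nesting shows that each piece occupies at most half of the intersection of $A$ with that piece's frame. Thus $f_0$ vanishes on at least half of $A$, and the Cauchy–Schwarz inequality gives
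$$\inf_a\int_A(\sqrt{f_0}-a)^2\ge\tfrac12\int_Af_0.$$
All such leaves together have $f_0$-mass at most $2\rho_T^2$.

Let $K\subset Q_0$ be unavailable. Along the path to $v(K)$, the ratio $\mu(u\cap Q_0)/\mu(Q_0)$ starts at one, is unchanged or halved at each step, and ends at or below $H^{-3}$. Let $u$ be the first node where it equals $1/H$. For a given site, distinct nodes obtained in this way are disjoint. Each arises from at most $k$ cores, by condition 2.

The node $u$ is not contained in the frame of $Q_0$. It therefore spans the site in some direction $l\le s$, and contains a $1/H$ fraction of each of the $H$ strips in $Q_l$. Each of these intersections has mass $2^{-k}\ge1/n$.

If $U$ cores are unavailable, we obtain at least $UH/k$ disjoint intersections. Each either contains a leaf of $T$ or is covered by leaves contained in no piece. Hence $UH/k\le|T|+2n\rho_T^2$. ∎

### B.4. Improving every clean regular tree

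There are $MH\asymp n^\gamma$ cores, each with expected count in $[N_k,2N_k)$. With probability tending to one, at least half have counts in $[N_k/2,4N_k]$. Since $b_{2^k}\le b\le2b_{2^k}$, these counts lie in the range of Lemma 6. Call such a core favorable if its rescaled sample is favorable. Given the counts, the samples in different cores are independent. Thus, with probability tending to one, at least $cn^{\gamma-\eta}$ cores are favorable. We work on this event.

Let $m=\lceil n^{\gamma-2\eta}\rceil$. By Lemma 7, every clean regular $T$ has $m$ available favorable cores $K_1,\dots,K_m$. Choose them by a fixed rule. Let $S_i$ be the subtree of $T$ at $v(K_i)$, and let $t_i\ge0$ be its number of splits. We modify $T$ in three steps.

1. Collapse each $S_i$ to a leaf, obtaining $T^-$.
2. Add splits until every $K_i$ is a leaf, obtaining $T^0$. All cores have the same shape, so isolating one cuts no other.
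3. Attach a copy of $S^\circ$ to each $K_i$, obtaining $T'$.

The last two steps use at most $3Lm$ splits and create nodes of depth at most $(\gamma+C\delta)k$. Since $T$ is regular, $T'$ is admissible whenever $T$ is.

Let $G_i$ be the gain function for the sample in $K_i$, and let $\widetilde S_i$ be the restriction of $S_i$ to $K_i$. This is a clean tree with at most $t_i$ splits. Every leaf of $T^0$ other than the $K_i$ is either contained in a leaf of $T$ or free of observations. Passing to the common refinement of $T$ and $T^0$ gives
$$\ell(T)\le\ell(T^0)+\sum_iG_i(\widetilde S_i),\qquad\text{while}\qquad\ell(T')=\ell(T^0)+\sum_iG_i(S^\circ).$$

The collapsed nodes have volume at most $n^{-\gamma/2}$ and contain at most $L^4$ observations. Proposition 4 therefore yields
$$\log\frac{w(T)}{w(T^-)}\le\ell(T)-\ell(T^-)-c_1b\sum_it_i,\qquad\log\frac{w(T')}{w(T^-)}\ge\ell(T')-\ell(T^-)-3C_1mLb.$$
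Combining these bounds with (2), we obtain
$$w(T)\le w(T')\exp\Big(-mLb-\tfrac12c_1b\sum_it_i\Big).$$

The tree $T$ is determined by $T'$, the nodes $v(K_i)$ and the subtrees $S_i$. Each node has depth at most $\log_2n$, so there are at most $n^2$ choices for it. Summing over $T$ gives
$$\Pi(T\text{ clean and regular}\mid\mathcal Y_n)\le\Big(n^2e^{-Lb}\sum_{t\ge0}(4d)^te^{-c_1bt/2}\Big)^m\le e^{-m}.$$
All clean trees together have posterior mass at most $e^{-m}+e^{-B}\le\exp(-n^{\kappa-\varepsilon})$. ∎

## Appendix C. Proof of Theorem 2

All boxes and trees in this appendix have side lengths at least $1/n$. There are at most $(2n)^d$ such dyadic boxes. Every tree has depth at most $d\log_2n$, and the common refinement of two admissible trees is admissible. Constants do not depend on $f_0$ or $\beta$, and we assume $\beta\ge L$.

### C.1. Nearly optimal clean trees have similar fits

Let $S$ be a clean tree on a box $Q$. For an observation $x$ in a leaf $A$, put
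$$\phi_S(x)=\log\frac{n_A}{n\mu(A)}.$$
We call $\phi_S$ the *fit* of $S$. It is a vector indexed by the observations in $Q$, and $\|\cdot\|$ denotes the Euclidean norm. Its entries sum to $\ell(S)$. Define
$$V(Q)=\max_{S\text{ clean on }Q}\{\ell(S)-1.1\beta|S|\},\qquad m(S)=\frac{V(Q)-\ell(S)+1.7\beta|S|}{0.6\beta}.$$
Then $|S|\le m(S)\le Cn^d$, where the upper bound uses $V(Q)-\ell(S)\le ndL$. Let $S_Q^*$ minimize $m$ among clean trees on $Q$, with ties broken by a fixed rule.

**Lemma 8** *If $S,S'$ are clean trees on $Q$ with $m(S),m(S')\le m$, then*
$$\|\phi_S-\phi_{S'}\|^2\le CL\beta m^2.$$
*If $|J(f_0)|\le1$, the bound improves to $C\min(m,L)\beta m$.*

**Proof** The common refinement $U$ is clean and has at most $m^2$ leaves. By the definition of $V$,
$$\ell(U)-\ell(S)\le0.6\beta m+1.1\beta|U|. \tag{6}$$
For a leaf $A'$ of $U$ inside an occupied leaf $A$ of $S$, set $a=n_A\mu(A')/\mu(A)$ and $u=n_{A'}/a$. Summing over these leaves,
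$$\ell(U)-\ell(S)=\sum a(u\log u-u+1),\qquad\|\phi_U-\phi_S\|^2=\sum au\log^2u.$$
We have $u\le\mu(A)/\mu(A')\le n^d$, and the elementary inequality
$$u\log^2u\le(2+\log_+u)(u\log u-u+1).$$
Thus (6) gives $\|\phi_U-\phi_S\|^2\le CL\beta m^2$. The same holds for $S'$, which proves the first claim. With at most one relevant coordinate, $|U|\le2m$, and hence also $\log_+u\le C\min(m,L)$. This proves the second. ∎

### C.2. The gain from one irrelevant split

**Lemma 9** *Under the assumptions of Theorem 2, the following holds with probability at least $1-1/n$. For every box $Q$, every split of $Q$ in an irrelevant direction, and all clean trees $S_+,S_-$ on its two halves,*
$$\ell(S_+)+\ell(S_-)\le V(Q)+0.9\beta(|S_+|+|S_-|). \tag{7}$$

**Proof** Fix $Q$ and the direction. Condition on which observations lie in $Q$ and on their relevant coordinates. This determines all clean fits on $Q$ and its clean descendants. The signs $\xi_x$ recording the half containing $x$ remain independent and symmetric.

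A *marked tree* is a clean tree on $Q$ with some of its leaves marked. Its fit is obtained by attaching $S_A^*$ to each marked leaf $A$. There are at most $C^t$ marked trees with at most $t$ leaves. By Hoeffding's inequality and a union bound, the following two statements hold outside an event of probability $n^{-d-2}$. First, for every $t$ and all fits $F,F'$ of marked trees with at most $t$ leaves,
$$|\langle\xi,F-F'\rangle|\le C\|F-F'\|\sqrt{t+L}. \tag{8}$$
Second, for every node $A$ of every clean tree on $Q$, the sum $z_A=\sum_{x\in A}\xi_x$ satisfies $z_A^2\le Cn_AL$. For large $n$, these statements hold simultaneously for all $Q$ and all irrelevant directions with probability at least $1-1/n$.

*Chaining.* Let $\phi^*$ be the fit of $S_Q^*$. We claim that every clean $S$ on $Q$ satisfies
$$|\langle\xi,\phi_S-\phi^*\rangle|\le0.6\beta\,m(S). \tag{9}$$
Write $m=m(S)$, and let $m_v$ be the value of $m(\cdot)$ for the subtree of $S$ at $v$. If $v$ has children $v',v''$, then $V(v)\ge V(v')+V(v'')$, so $m_v\ge m_{v'}+m_{v''}$. The values $m_v$ therefore sum to at most $m$ over any family of disjoint nodes. Summing over depths gives $\sum_vm_v\le CLm$.

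Let $I=\lceil\log_2m\rceil\le CL$. For $-1\le i\le I$, cut $S$ at the maximal nodes with $m_v\le2^i$ and mark these nodes. Let $F_i$ be the fit of the resulting marked tree and $t_i$ its number of leaves. Then $F_{-1}=\phi_S$, $F_I=\phi^*$, and
$$t_i\le t_{i-1}\le1+\#\{v:m_v>2^{i-1}\}.$$
It follows that
$$\sum_{i=0}^I2^i(t_{i-1}+L)\le CmL+4\sum_vm_v\le CmL. \tag{10}$$

The fits $F_i$ and $F_{i-1}$ agree outside the nodes marked at stage $i$. On each such node $v$, both are fits of clean trees with $m(\cdot)\le m_v$, because replacing the subtree at a node $A$ by $S_A^*$ cannot increase $m(\cdot)$. Lemma 8 gives
$$\|F_i-F_{i-1}\|^2\le CL\beta\sum_{v\text{ marked}}m_v^2\le CL\beta\,2^im.$$
By (8), (10) and the Cauchy–Schwarz inequality,
$$|\langle\xi,\phi_S-\phi^*\rangle|\le C\sqrt{L\beta m}\sum_{i=0}^I\sqrt{2^i(t_{i-1}+L)}\le Cm\sqrt{\beta L^3}.$$
This proves (9) when $\beta\ge C_0L^3$.

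If $|J(f_0)|\le1$, apply (8) directly to $\phi_S$ and $\phi^*$. Lemma 8 gives the bound
$$C\sqrt{\min(m,L)\,\beta m\,(m+L)}\le Cm\sqrt{\beta L},$$
so (9) holds already when $\beta\ge C_0L$.

*Comparing the halves.* Let $\bar S_\pm$ be the trees on $Q$ with the same splits as $S_\pm$. A leaf $A$ of $\bar S_\pm$ has $(n_A\pm z_A)/2$ observations in the corresponding half. Summing over occupied leaves and using $\log(1+y)\le y$,
$$
\begin{aligned}
\ell(S_\pm)&=\tfrac12\ell(\bar S_\pm)\pm\tfrac12\langle\xi,\phi_{\bar S_\pm}\rangle+\sum_A\frac{n_A\pm z_A}2\log\Big(1\pm\frac{z_A}{n_A}\Big)\\
&\le\tfrac12\ell(\bar S_\pm)\pm\tfrac12\langle\xi,\phi_{\bar S_\pm}\rangle\pm\tfrac12z_Q+CL|S_\pm|.
\end{aligned}
$$
Add the two inequalities. The terms in $z_Q$ cancel, and we may subtract $\phi^*$ from both fits without changing the sum. By (9) and the definition of $m(\cdot)$,
$$\ell(S_+)+\ell(S_-)\le V(Q)+(0.85\beta+CL)(|S_+|+|S_-|).$$
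This gives (7) when $C_0$ is large. ∎

### C.3. Summing over trees

Assume (7), and take $C_0\ge20C_1$. By Proposition 4(b), each split changes $\log w$ by its gain in $\ell$ minus an amount between $0.95\beta$ and $1.05\beta$.

Let $T$ be a tree that is not clean. Choose a node $Q$ with an irrelevant split and no irrelevant split below it. Its two subtrees $S_\pm$ are clean, with $t\ge2$ leaves in total. Obtain $T'$ by replacing the subtree at $Q$ with a clean tree attaining $V(Q)$. Comparing both trees with the one in which $Q$ is a leaf, we get
$$\log\frac{w(T)}{w(T')}\le\ell(S_+)+\ell(S_-)-0.95\beta(t-1)-V(Q)-1.1\beta\le-0.05\beta t.$$
The tree $T$ is determined by $T'$, the box $Q$ and the removed subtree. Hence, for $C_0$ and $n_0$ large enough,
$$\Pi(T\text{ is not clean}\mid\mathcal Y_n)\le(2n)^d\sum_{t\ge2}(4d)^te^{-0.05\beta t}\le\frac1n.\qquad∎$$
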